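# On integrality gaps and model size for radio resource allocation with a common transmission rate

Claude

*Autonomous unpublished manuscript*

**Keywords:** Integer programming; Integrality gap; Extended formulation; Radio resource allocation

## Abstract

We consider allocating $L$ channels to $I$ users when each user must apply one of $R\ge2$ rates to all of its channels. Zhao and Yuan ranked several integer programming models of this problem by their linear programming (LP) bounds. We quantify their ranking and improve on its best models. Suppose first that users have no minimum demand. For each of the four weaker models, we determine the exact integrality gap for every rate set. For the two strongest models, the worst gap over instances with $R$ rates is $\rho_R=1/(1-(1-1/R)^R)$ if demands are unlimited. If upper demand bounds are allowed, it lies between $\rho_R+1/(54R^2)$ and $\rho_{R+1}$. Next, for arbitrary demand bounds and $b$-bit integer rates, we attain the best LP bound of the ranking with a model of size $O(Ib(L+R)\log^2(L+R))$, in place of order $IRL$. Without minimum demands, one additional inequality, which depends on the objective and is found in randomized polynomial time, brings the gap to at most $\rho_R+\varepsilon$. For small $\varepsilon$, this is below the gap of every model in the ranking.

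## 1. Introduction

In 4G and 5G networks, a base station decides in every time slot how to divide its channels among the users. Channel quality varies by user and by frequency, but all channels given to one user must carry the same data rate. A user can thus be served on a few good channels at a high rate, or on many channels at a lower one. The total rate may also be bounded from below by a service requirement, and from above by the amount of buffered data.

Zhao and Yuan (2024) call this problem channel allocation with common rate (CACR). They give six integer linear programming (ILP) models, recalled in Sections 3 and 4. Their main result orders the optimal values of the LP relaxations:

$$
LP^{SEP}=LP^{COL}\le LP^{COMB+}\le LP^{COMB}=LP^{CUT},\qquad LP^{COMB+}\le LP^{COMB'}. \tag{1}
$$

Each inequality can be strict. The ordering does not tell how far the bounds can be from each other or from the integer optimum. Nor does it tell whether SEP, the best compact model, can be improved in size or in strength. We address these questions with three results.

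First, we quantify (1) for instances without minimum demands. For rates $v_1<\dots<v_R$ and $v_0=0$, define

$$
H=\sum_{r=1}^R\frac{v_r-v_{r-1}}{v_r},\qquad q_R=\Big(1-\frac1R\Big)^R,\qquad \rho_R=\frac1{1-q_R}.
$$

For every rate set, the integrality gap is exactly $H$ for COMB, COMB+ and CUT, and exactly $v_R/v_1$ for COMB′. The same numbers are the worst ratios of their bounds to $LP^{SEP}$ (Proposition 5). For SEP and COL, the worst gap with $R$ rates is $\rho_R$ if demands are unlimited. Upper demand bounds make it strictly larger, but by no more than one additional rate would (Proposition 9). This determines the gap up to $O(R^{-2})$.

Second, we construct a model whose LP value equals $LP^{COL}$ for arbitrary demand bounds. For $b$-bit integer rates its size is $O(Ib(L+R)\log^2(L+R))$, whereas the compact models in (1) can have $\Theta(IRL)$ variables (Proposition 4).

Third, without minimum demands, we add one objective-dependent inequality to this model and obtain a smaller worst-case gap than that of any model in (1), for every $R\ge2$ (Corollary 10).

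## 2. Literature review

The closest work is Zhao and Yuan (2024). Besides (1), they prove that CACR is NP-hard and that it becomes a network flow problem once the rates are fixed. They evaluate the magnitude of the LP gaps by experiments.

With unit weights and no demand bounds, CACR is the max-buying pricing problem, with users as products, rates as prices and channels as consumers. Aggarwal et al. (2004) give an $e/(e-1)$-approximation for that problem. Elbassioni et al. (2010) and Fernandes and Schouery (2013) obtain the same factor under limited supply. More generally, the configuration LP has gap at most $e/(e-1)$ for fractionally subadditive utilities (Feige, 2009). This covers COL without minimum demands. Our bound $\rho_{R+1}$ is smaller for every $R$. Our analysis of the weaker models adapts the single-price argument of Guruswami et al. (2005). The constant $H$ also occurs in online booking (Ball and Queyranne, 2009).

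The constant $\rho_R$ is known from submodular maximization. The measured continuous greedy method of Feldman et al. (2011) approaches this factor when one element is chosen from each group of $R$. It therefore approximates CACR without minimum demands, though it does not compare its solution with the LPs in (1). Lemma 8 is an application of that method, together with the inequalities of Nemhauser and Wolsey (1981) and the Poisson argument of Calinescu et al. (2007). What is new is that SEP and COL cannot certify this factor under upper demand bounds, and by how much they miss it.

For maximum coverage, Filmus et al. (2024) obtain tight LP gaps from complete hypergraphs with one or two edge sizes, following Ageev and Sviridenko (2004). Our instances extend that construction by separated rates and users with limited demand. Rounding with an affine function of the LP solution goes back to Goemans and Williamson (1994).

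As for model size, Goemans (2015) uses relaxed comparators to describe the permutahedron, and Kaibel and Pashkovich (2011) generalize the idea. We combine it with the classical fact that convex sequences are convolved by merging their increments (see Bremner et al., 2014), and with the quadratic identity of Bluestein (1970). Deriving a model by dualizing a small linear system follows Martin (1991).

## 3. Problem definition

There are $I$ users, a set $\mathcal L$ of $L$ channels, and $R\ge2$ positive integer rates $v_1<\dots<v_R<2^b$. Rational rates can be scaled to this form. User $i$ has weight $w_i>0$ and demand interval $[\underline d_i,\bar d_i]$. The channels supporting rate $r$ for user $i$ form the set $\mathcal L_{ir}$, with $\mathcal L_{i1}\supseteq\dots\supseteq\mathcal L_{iR}$. Let

$$\underline n_{ir}=\lceil \underline d_i/v_r\rceil,\qquad \bar n_{ir}=\min\{L,\lfloor\bar d_i/v_r\rfloor\}.$$

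Both are non-increasing in $r$. A pair $(r,S)$ is *admissible* for $i$ if $S\subseteq\mathcal L_{ir}$ and $\underline n_{ir}\le|S|\le\bar n_{ir}$. Its utility is $w_iv_r|S|$. We assume that every user has an admissible pair. CACR asks for one such pair per user, with disjoint channel sets and maximum total utility, denoted by $OPT$.

Model SEP has binary variables $x_{ir}$ and, for $\ell\in\mathcal L_{ir}$, $y_{ir\ell}$:

$$
\begin{aligned}
\text{(SEP)}\quad\max\ &\sum_{i,r,\ell}w_iv_r\,y_{ir\ell}\\
\text{s.t. }&\sum_r x_{ir}=1,\quad y_{ir\ell}\le x_{ir},\quad \sum_{i,r}y_{ir\ell}\le1,\quad
\underline n_{ir}x_{ir}\le\sum_\ell y_{ir\ell}\le\bar n_{ir}x_{ir}.
\end{aligned}
$$

Here and below, constraints hold for all values of the free indices.

An instance is *best-effort* if all $\underline d_i=0$. It is *full-buffer* if, in addition, all $\bar d_i=\infty$. The *gap* of a model over a class of instances is the supremum of its LP value divided by $OPT$, over the feasible instances with $OPT>0$.

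**Remark 1.** SEP lets a user with $\underline d_i=0$ receive no channel. We allow this in all models, so no zero rate is needed. For fixed rates, channel allocation is a bipartite flow problem with integer bounds. Hence a fractional allocation for fixed rates has utility at most $OPT$. □

## 4. ILP formulations

### 4.1. Existing models

Let $D_i=\{(r,n):\underline n_{ir}\le n\le\bar n_{ir}\}$. Four of the models have binary variables $x_{irn}$ for $(r,n)\in D_i$. They maximize $\sum_{i,r,n}w_iv_rn\,x_{irn}$ subject to $\sum_{r,n}x_{irn}=1$. Write

$$N_{ir}=\sum_{(h,n)\in D_i:\,h\ge r}n\,x_{ihn}.$$

The first three models below also have binary variables $y_{i\ell}$, $\ell\in\mathcal L_{i1}$, with $\sum_iy_{i\ell}\le1$.

- COMB requires $N_{ir}\le\sum_{\ell\in\mathcal L_{ir}}y_{i\ell}$.
- COMB′ requires $N_{i1}\le\sum_\ell y_{i\ell}$ and $y_{i\ell}\le\sum_{(r,n)\in D_i:\,\ell\in\mathcal L_{ir}}x_{irn}$.
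- COMB+ has the constraints of both.
- CUT requires $\sum_{i\in U}N_{ir_i}\le|\bigcup_{i\in U}\mathcal L_{ir_i}|$ for every user set $U$ and all rates $r_i$, $i\in U$.

Finally, COL has a binary variable $z_{irS}$ for each admissible pair. It maximizes total utility subject to $\sum_{r,S}z_{irS}=1$ and $\sum_{i,r}\sum_{S\ni\ell}z_{irS}\le1$.

### 4.2. A smaller compact model

The *size* of a linear system is its number of nonzero coefficients. We first describe a user's best response to channel prices by a small system, and then dualize it. Two building blocks are needed. A *sequence* is a vector indexed by an interval of integers. It is *convex* if its increments are non-decreasing.

**Lemma 1.** *Let $A$ and $B$ be sequences of variables of total length $n$. There is a linear system of size $O(n\log n)$, with an output sequence $Z$, such that:*

*(a) every solution satisfies $Z_{k+j}\le A_k+B_j$ for all $k,j$;*

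*(b) any convex values of $A$ and $B$ extend to a solution in which $Z$ is convex and $Z_m=\min_{k+j=m}(A_k+B_j)$.*

*Proof.* Shift the indices to start at zero. The network of Batcher (1968) merges two sorted lists with $O(n\log n)$ comparators. Use the increments of $A$ and $B$ as its input lists. For a comparator with inputs $\alpha,\alpha'$, introduce a low output $\beta$ and a high output $\beta'$, with

$$\beta+\beta'=\alpha+\alpha',\qquad \beta\le\alpha,\qquad\beta\le\alpha'.$$

Let $Z_0=A_0+B_0$, and let the outputs of the network be the increments of $Z$.

For (a), label the first $k$ inputs from $A$ and the first $j$ inputs from $B$ by zero, and all other inputs by one. Pass the labels through the network. At no comparator does the sum of the variables labeled zero increase. Both label lists are sorted, so the zeros end on the first $k+j$ outputs. This gives (a).

For (b), let every comparator return the minimum and the maximum. The outputs are then sorted. The $m$ smallest increments can be taken as a prefix of each list, so equality holds in (a) for some $k+j=m$. □

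**Lemma 2.** *Consider a variable $\gamma_r$ for each rate in a nonempty set of rates, and a sequence of variables $A$, with $n$ variables in total. There is a linear system of size $O(bn\log n)$ that implies*

$$\gamma_r+A_k\ge kv_r\quad\text{for all }r,k. \tag{2}$$

*The system is solvable whenever (2) holds and $A$ is convex.*

*Proof.* Renumber the given rates as $v_1<\dots<v_p$, with $v_0=0$. If $A$ starts at index $k_0$, replace $\gamma_r$ by $\gamma_r-k_0v_r$ and shift the indices to $0,\dots,K$. For $d=0,\dots,b-1$, let $c_d(r)$ count the indices $h\le r$ for which binary digit $d$ of $v_h-v_{h-1}$ is one. Then $0\le c_d(r)\le p$ and $v_r=\sum_d2^dc_d(r)$.

For each $d$, introduce sequences $(G^d_c)_{c=0}^p$ and $(A^d_k)_{k=0}^K$. Apply Lemma 1 to $G^d_c+c^2/2$ and $A^d_k+k^2/2$, and require output $m$ to be at least $m^2/2$. By part (a), this implies

$$G^d_c+A^d_k\ge\tfrac12\big((c+k)^2-c^2-k^2\big)=ck\quad\text{for all }c,k. \tag{3}$$

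By part (b), these constraints are solvable if (3) holds and both sequences are convex. Complete the system by

$$A_k=A_0+\sum_d2^dA^d_k,\qquad \gamma_r+A_0\ge\sum_d2^dG^d_{c_d(r)}. \tag{4}$$

Together, (3) and (4) imply (2).

Conversely, suppose (2) holds and $A$ has increments $\alpha_1\le\dots\le\alpha_K$. Let $\psi_d$ interpolate the points $(v_r,c_d(r))$, $r=0,\dots,p$, linearly. Extend it outside $[0,v_p]$ with slope one if $d=0$, and with slope zero otherwise. Each $\psi_d$ is non-decreasing, and $\sum_d2^d\psi_d(\alpha)=\alpha$ for all real $\alpha$. Set

$$A^d_k=\sum_{j\le k}\psi_d(\alpha_j),\qquad G^d_c=\sum_{j=1}^K(c-\psi_d(\alpha_j))^+,$$

where $a^+=\max\{a,0\}$. These sequences are convex, and satisfy (3) and the equations in (4). By monotonicity, $c_d(r)-\psi_d(\alpha_j)$ is zero or has the sign of $v_r-\alpha_j$. Therefore

$$\sum_d2^dG^d_{c_d(r)}=\sum_j(v_r-\alpha_j)^+=\max_k\,(kv_r-A_k+A_0)\le\gamma_r+A_0,$$

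which is the inequality in (4). □

For prices $\pi\in\mathbb R^{L}$, write $\pi(S)=\sum_{\ell\in S}\pi_\ell$. Define

$$Q_i=\{(\pi,g)\in\mathbb R^L\times\mathbb R^R:\ g_r\ge v_r|S|-\pi(S)\text{ for all }(r,S)\text{ admissible for }i\}.$$

The difficulty in describing $Q_i$ is that both the eligible channels and the cardinality bounds change with the rate. We bisect the rate set. Channel counts far from both bounds are handled at once for a whole interval of rates, and only the others are passed on.

**Lemma 3.** *$Q_i$ is the projection of a linear system of size $O(b(L+R)\log^2(L+R))$.*

*Proof.* We omit the user index. Discard the rates having no admissible pair, as their variables $g_r$ are free. Write $n^-_r=\underline n_r$ and $n^+_r=\bar n_r$. Both now lie in $[0,L]$.

Take a balanced binary tree of rate intervals, with all rates at the root and single rates at the leaves. For a node $\nu=[s,t]$, define

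$$C_\nu=\mathcal L_t,\qquad e_\nu=|\mathcal L_s\setminus\mathcal L_t|,\qquad W^\pm_\nu=[\,n^\pm_t-e_\nu,\ n^\pm_s\,].$$

Call an integer $k$ *safe* at $\nu$ if $n^-_s\le k\le n^+_t-e_\nu$. We denote the parent of $\nu$ by $\mu$. Let $F_\nu=C_\nu\setminus C_\mu$, with $F_\nu=C_\nu$ at the root. Note that $C_\mu\subseteq C_\nu$ and $e_\nu+|F_\nu|\le e_\mu$.

The system has the following parts at each node. Parts involving an empty sequence are omitted.

1. Combine the sequences $(0,\pi_\ell)$, $\ell\in F_\nu$, each indexed by $\{0,1\}$, by balanced repeated use of Lemma 1. Call the output $B^\nu$. If $F_\nu=\emptyset$, let $B^\nu=(0)$. Every solution has $B^\nu_{|S|}\le\pi(S)$ for $S\subseteq F_\nu$.
2. At the root, let $Z^{\nu,\pm}=B^\nu$. At any other node, obtain $Z^{\nu,\pm}$ by applying Lemma 1 to $B^\nu$ and the restriction of $Z^{\mu,\pm}$ to $W^\pm_\mu$.
3. Introduce variables $h_{\nu r}$ for $r\in\nu$, fixed to zero at the leaves. Use Lemma 2 to impose (5) at non-root nodes and (6) at all nodes:

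$$h_{\mu r}-h_{\nu r}+B^\nu_j\ge jv_r\qquad(r\in\nu,\ 0\le j\le|F_\nu|), \tag{5}$$

$$g_r-h_{\nu r}+Z^{\nu,\pm}_k\ge kv_r\qquad(r\in\nu,\ k\text{ a safe index of }Z^{\nu,\pm}). \tag{6}$$

*Size.* Nodes of equal depth are disjoint intervals. Over these nodes, each of $e_\nu$, $n^-_s-n^-_t$ and $n^+_s-n^+_t$ sums to at most $L$. As $|F_\nu|\le e_\mu$, the sequences at one depth have total length $O(n)$, where $n=L+R$. One depth thus has size $O(n\log^2n+bn\log n)$. There are $O(\log R)$ depths, and $\log_2R\le\min\{b,\log_2n\}$. This gives the bound.

*Every solution projects into $Q_i$.* Let $(r,S)$ be admissible. On the path from the root to leaf $r$, put $k_\nu=|S\cap C_\nu|$, so that $k_\nu\le|S|\le k_\nu+e_\nu$. We make two observations.

- If $k_\nu$ is not safe, it lies in $W^-_\nu$ or $W^+_\nu$. Indeed, we always have $n^-_t-e_\nu\le k_\nu\le n^+_s$, and an unsafe value has $k_\nu<n^-_s$ or $k_\nu>n^+_t-e_\nu$.
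- If $k_\nu\in W^\pm_\nu$, then $k_\mu\in W^\pm_\mu$ for the same sign. This follows from $k_\nu-|F_\nu|\le k_\mu\le k_\nu$, from $e_\nu+|F_\nu|\le e_\mu$, and from the monotonicity of $n^\pm$.

At the leaf, $k_\nu=|S|$ is safe. Let $\nu$ be the first node of the path at which $k_\nu$ is safe. By the observations, there is one sign for which all earlier counts lie in their windows. For this sign, induction along the path with Lemma 1(a) shows that $k_\nu$ is an index of $Z^{\nu,\pm}$ and that $Z^{\nu,\pm}_{k_\nu}\le\pi(S\cap C_\nu)$.

Now sum (5) over the path nodes $\nu'$ below $\nu$, with $j=|S\cap F_{\nu'}|$. This gives $h_{\nu r}\ge\sum_{\ell\in S\setminus C_\nu}(v_r-\pi_\ell)$. By (6), $g_r\ge v_r|S|-\pi(S)$.

*Every point of $Q_i$ extends to a solution.* Choose the values of Lemma 1(b) in parts 1 and 2. All sequences $B^\nu$ and $Z^{\nu,\pm}$ are then convex. Moreover, $B^\nu_j$ is the price of some $j$ channels of $F_\nu$, and $Z^{\nu,\pm}_k$ is the price of some $k$ channels of $C_\nu$. Set

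$$h_{\nu r}=\sum_{\ell\in\mathcal L_r\setminus C_\nu}(v_r-\pi_\ell)^+.$$

Then $h_{\mu r}-h_{\nu r}=\sum_{\ell\in F_\nu}(v_r-\pi_\ell)^+$, which gives (5). For (6), take the $k$ channels whose price is $Z^{\nu,\pm}_k$, and add all $\ell\in\mathcal L_r\setminus C_\nu$ with $\pi_\ell<v_r$. At most $e_\nu$ channels are added and $k$ is safe, so the resulting set is admissible with rate $r$. Its inequality in $Q_i$ is (6). By convexity, the systems from Lemma 2 are solvable. □

Write the system of Lemma 3 as $P_i\pi+G_ig+E_i\xi\ge\beta_i$, where $\xi$ collects the auxiliary variables. Our model, named NET after its merging networks, is as follows.

$$
\begin{aligned}
\text{(NET)}\quad\max\ &\sum_iw_i\,\beta_i^{\top}\lambda_i\\
\text{s.t. }&P_i^{\top}\lambda_i=y_i,\quad G_i^{\top}\lambda_i=x_i,\quad E_i^{\top}\lambda_i=0,\quad\lambda_i\ge0,\\
&\sum_rx_{ir}=1,\quad\sum_iy_{i\ell}\le1,\quad x_i\in\{0,1\}^R,\quad y_i\in\{0,1\}^L.
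\end{aligned}
$$

**Proposition 4.** *For arbitrary demand bounds and $b$-bit integer rates, NET is a valid mixed-integer model of CACR. It is constructed in polynomial time, has size $O(Ib(L+R)\log^2(L+R))$, and satisfies $LP^{NET}=LP^{COL}$.*

*Proof.* The construction and its size are given by Lemma 3. Fix $(x_i,y_i)$, and minimize $y_i^\top\pi+x_i^\top g$ over the nonempty polyhedron $Q_i$. With the description in Lemma 3, the dual maximizes $\beta_i^\top\lambda_i$ under the first line of constraints of NET. With the definition of $Q_i$, the dual is

$$\max\Big\{\sum_{r,S}v_r|S|z_{irS}:\ \sum_Sz_{irS}=x_{ir},\ \ \sum_r\sum_{S\ni\ell}z_{irS}=y_{i\ell},\ \ z\ge0\Big\}. \tag{7}$$

The two duals are thus feasible for the same $(x_i,y_i)$ and have equal values. Hence $LP^{NET}=LP^{COL}$. For binary $(x_i,y_i)$ with $\sum_rx_{ir}=1$, problem (7) is feasible exactly when these vectors encode an admissible pair $(r,S)$. Its value is then $v_r|S|$, so the model is valid. □

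**Remark 2.** The size is within a factor $O(b\log^2(L+R))$ of the number of variables $x_{ir}$ and $y_{i\ell}$. If $R=\Theta(L)$ and the rates are polynomially bounded, it is $O(IL\log^3L)$, against $\Theta(IL^2)$ for SEP in the worst case. We claim no saving for small $R$. □

### 4.3. Valid inequalities

Call $j=(i,r)$ an *option*, and let $u_j=w_iv_r$. For a set $J$ of options, let $f(J)$ be the maximum utility when every $j\in J$ acts as a separate user. That is, $j$ takes at most $\bar n_j$ channels from $\mathcal L_j$ and earns $u_j$ for each.

The value $f(J)$ is computed by a network flow. If each option is replaced by $\bar n_j$ copies, $f(J)$ is the weighted rank of the copies of $J$ in a transversal matroid. Weighted matroid rank functions are non-decreasing and submodular (Nemhauser et al., 1978), and hence so is $f$.

Let $\Delta_j(J)=f(J\cup\{j\})-f(J)$. A solution selecting the options $J'$ has utility at most $f(J\cup J')\le f(J)+\sum_{j\in J'}\Delta_j(J)$. Thus the inequalities

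$$\text{objective value}\ \le\ f(J)+\sum_j\Delta_j(J)\,x_j \tag{8}$$

of Nemhauser and Wolsey (1981) are valid for NET. Model NET+ is NET together with one average of such inequalities, chosen in Lemma 8 below.

## 5. Analysis of LP relaxations

We start with the four weaker models.

**Proposition 5.** *Fix any rate set. Over best-effort instances, COMB+, COMB and CUT have gap $H$, and COMB′ has gap $v_R/v_1$. These are also the suprema of the ratios of their LP values to $LP^{SEP}$. All the suprema are approached by full-buffer instances with unit weights.*

*Proof.* Take an LP solution of CUT and a rate $r$. The constraints with all $r_i=r$ are the Hall conditions for a fractional allocation giving user $i$ an amount $N_{ir}$ from $\mathcal L_{ir}$. Also $N_{ir}\le\bar n_{ir}$, because $\bar n_{ih}$ is non-increasing in $h$. By Remark 1, $v_r\sum_iw_iN_{ir}\le OPT$. The objective value is therefore

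$$\sum_r(v_r-v_{r-1})\sum_iw_iN_{ir}\le H\cdot OPT.$$

The constraints of COMB imply those of CUT by summation, so the bound holds for COMB and COMB+ too. In COMB′, the vector $y$ supports an allocation of $N_{i1}$ channels to each user at rate $1$. Hence its objective value is at most $v_R\sum_iw_iN_{i1}\le(v_R/v_1)\,OPT$.

For tightness, let $0<\varepsilon<1$, $V=\prod_rv_r$, $m_r=V/v_r$ and $m_{R+1}=0$. Give each user $m_1$ private channels, of which $m_r$ support rate $r$. Add $\Lambda=\lceil m_1/\varepsilon\rceil$ channels supporting all rates for all users. In the LP of SEP, the private channels of user $i$ yield at most $\sum_rv_rm_rx_{ir}=V$. Thus

$$OPT\le LP^{SEP}\le IV+\Lambda v_R.$$

In COMB+, set $y_{i\ell}=1-\varepsilon$ on the private channels and $x_{ir\Lambda}=(1-\varepsilon)(m_r-m_{r+1})/\Lambda$. Put the remaining mass, which is at least $1-\varepsilon$, on $x_{i,1,0}$. Then $N_{ir}=(1-\varepsilon)m_r$, all constraints hold, and the value is $(1-\varepsilon)IVH$. In COMB′, move all the mass of the variables $x_{ir\Lambda}$ to $x_{iR\Lambda}$. The solution stays feasible and has value $(1-\varepsilon)IVv_R/v_1$. Let $I\to\infty$ and then $\varepsilon\to0$. □

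These solutions use only variables with $n\le|\mathcal L_{ir}|$, so deleting the other variables does not reduce the gaps.

We turn to SEP and COL. The next lemma rounds an LP solution after moving it slightly toward the uniform distribution on the rates.

**Lemma 6.** *Every best-effort instance satisfies $LP^{SEP}\le\rho_{R+1}\,OPT$.*

*Proof.* Let $q=q_{R+1}$, $\sigma=R\ln(1+1/R)\in(0,1)$ and $\tau=(1-\sigma)/(R+1)$. The tangent of the convex function $a\mapsto q^a$ at $1/(R+1)$ gives

$$1-\tau-\sigma a\le q^a\quad\text{for all }a. \tag{9}$$

Let $(x,y)$ be an optimal LP solution, and put $p_j=\tau+(\sigma+\tau)x_j$. These numbers sum to one over the options of each user. Let the users select options independently with these probabilities, and let $X_j$ indicate that $j$ is selected. We claim that

$$\mathbb E\min\Big\{1,\sum_j\theta_jX_j\Big\}\ge(1-q)\sum_j\theta_jx_j \tag{10}$$

whenever $0\le\theta_j\le1$ and $m:=\sum_j\theta_jx_j\le1$.

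The difference of the two sides is concave in $\theta$, so it suffices to consider a vertex of this polytope. A vertex has at most one fractional coordinate. The minimum in (10) then equals $1-\prod_j(1-\theta_jX_j)$, and

$$\mathbb E\prod_j(1-\theta_jX_j)=\prod_i\Big(1-\sum_r\theta_{ir}p_{ir}\Big)\le\prod_j(1-\theta_jp_j).$$

If $\theta$ is binary, (9) bounds the last product by $q^m$. As $1-q^m\ge(1-q)m$ on $[0,1]$, (10) holds.

Otherwise one coordinate is fractional and $m=1$. Let $n$ be the number of positive coordinates. Then $\sum_j\theta_jp_j\ge(n-1)\tau+\sigma+\tau=n\tau+\sigma$. By the inequality of arithmetic and geometric means and (9), the product is at most $(1-\tau-\sigma/n)^n\le q$. This proves (10).

Now let $\theta_{j\ell}=y_{j\ell}/x_j$, taken as zero if $x_j=0$ or $\ell\notin\mathcal L_j$. On each channel, visit the selected options in non-increasing order of $u_j$. Give each the fraction $\theta_{j\ell}$, or what is left of the channel if that is less. This fractional allocation is feasible, since $\sum_\ell\theta_{j\ell}\le\bar n_j$. Channel $\ell$ yields

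$$\int_0^\infty\min\Big\{1,\sum_{j:\,u_j>a}\theta_{j\ell}X_j\Big\}\,da.$$

By (10), its expectation is at least $(1-q)\sum_ju_jy_{j\ell}$. Sum over the channels and apply Remark 1. □

Lower bounds on the gap come from the following family of instances.

**Lemma 7.** *For $r=1,\dots,R$, let $k_r\in\{1,\dots,R\}$ and let $t_r\in(0,1)$ be rational, with $\sum_rt_r=R-1$. Define $c$ by $1/c=\sum_r1/(k_rt_r^{k_r})$. If $c\le t_r^{k_r}$ for all $r$, then SEP has gap at least $1/(1-c)$ over best-effort instances with $R$ rates and unit weights. If $c=t_r^{k_r}$ for all $r$, full-buffer instances suffice.*

*Proof.* Let $\varphi_r=c/t_r^{k_r}\le1$, so that $\sum_r\varphi_r/k_r=1$. Let $\alpha_r$ be proportional to $t_r/k_r$, with $\sum_r\alpha_r=1$. For large integers $M$ and $n$, take rates $v_r=M^r$ and $n$ *main users* without demand bounds.

For each $r$ and each set $U$ of $k_r$ main users, create a group of $\gamma_r$ channels. They support exactly the rates up to $r$ for the users in $U$. If $\varphi_r<1$, the group also has its own *local user*, with the same support and upper demand bound $(1-\varphi_r)\gamma_rv_r$. No other user can use the group. By rationality, we can choose $\Gamma>0$ such that

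$$\gamma_rv_r\binom n{k_r}=\alpha_r\Gamma$$

and all $\gamma_r$ and $\varphi_r\gamma_r$ are integers.

In the LP, let each main user have $x_{ir}=\varphi_r/k_r$, and take this fraction of every channel in its groups of rate $r$. Let each local user select the rate of its group and take the fraction $1-\varphi_r$ of every channel there. This solution is feasible and has value $\Gamma$.

Consider an integer solution in which a fraction $p_r$ of the main users select rate $r$. A group of rate $r$ yields at most $\gamma_rv_r$. Suppose none of its main users selects $r$. Those with higher rates cannot use the group, and those with lower rates earn at most $v_r/M$ per channel. The group then yields at most $\gamma_rv_r(1-\varphi_r+1/M)$.

By comparison with sampling with replacement, this happens for at least a fraction $(1-p_r)^{k_r}-R^2/n$ of the groups of rate $r$. The utility divided by $\Gamma$ is thus at most

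$$1+\frac1M+\frac{R^2}n-c\sum_r\alpha_r\Big(\frac{1-p_r}{t_r}\Big)^{k_r}.$$

By Bernoulli's inequality, the last sum is at least $1+\sum_r(\alpha_rk_r/t_r)(1-p_r-t_r)$. This equals one, since $\alpha_rk_r/t_r$ is constant and $\sum_r(1-p_r-t_r)=0$. Let $M,n\to\infty$. □

Next we choose the additional inequality of NET+, by the method of Feldman et al. (2011).

**Lemma 8.** *For a best-effort instance and $0<\varepsilon<1$, an average of inequalities (8) can be found in randomized time polynomial in the input length and $1/\varepsilon$, with the following property. With probability at least $1-\varepsilon$, its right-hand side is at most $(\rho_R+\varepsilon)OPT$ on all of $\mathcal X=\{x\ge0:\sum_rx_{ir}=1\text{ for all }i\}$.*

*Proof.* A set with at most one option per user has $f\le OPT$. By submodularity, $0\le\Delta_j\le OPT$ and $0\le f\le R\cdot OPT$ on all sets.

For $s\ge0$, let $J_s$ contain each option $j$ independently with probability $1-e^{-s_j}$, and let $\Phi(s)=\mathbb Ef(J_s)$. For any set function $h$, we have $\partial_j\mathbb Eh(J_s)=\mathbb E[h(J_s\cup\{j\})-h(J_s)]$. Hence $\partial_j\Phi(s)=\mathbb E\Delta_j(J_s)$, and all second derivatives of $\Phi$ are at most $OPT$ in absolute value.

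Put $T=-\ln q_R\le2$, $M=\lceil2I^2/\varepsilon\rceil$, $\delta=T/M$ and $s^0=0$. In step $m=0,\dots,M-1$, average (8) over independent samples of $J_{s^m}$. Let $x^m$ maximize the resulting right-hand side over $\mathcal X$, with value $\zeta_m$. Set $s^{m+1}=s^m+\delta x^m$. Return the average attaining $\zeta=\min_m\zeta_m$. By validity, $\zeta\ge OPT$.

By Hoeffding's inequality and a union bound, polynomially many samples suffice for all sample means of $f$ and the $\Delta_j$ to have error at most $\varepsilon\,OPT/(2I+2)$, with probability at least $1-\varepsilon$. In that event,

$$\zeta\le\Phi(s^m)+x^m\cdot\nabla\Phi(s^m)+\varepsilon\,OPT/2.$$

The Taylor remainder in one step is at most $\delta^2I^2OPT/2\le\delta\varepsilon\,OPT/2$. Therefore

$$\Phi(s^{m+1})\ge\Phi(s^m)+\delta\big(\zeta-\varepsilon\,OPT-\Phi(s^m)\big).$$

As $(1-\delta)^M\le q_R$, we obtain $\Phi(s^M)\ge(1-q_R)(\zeta-\varepsilon\,OPT)$.

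It remains to show that $\Phi(s^M)\le OPT$. For each user, $\sum_rs^M_{ir}=T$, so concavity gives

$$\sum_r(1-e^{-s^M_{ir}})\le R(1-e^{-T/R})=1.$$

We may thus replace the user's independent choices by a choice of at most one option, with the same marginal probabilities. Given the options $J$ of the other users, the expectation becomes $f(J)+\sum_r(1-e^{-s^M_{ir}})\Delta_{ir}(J)$. By submodularity, this is no smaller than before. After all users are treated, every outcome has value at most $OPT$. □

**Proposition 9.** *For every $R\ge2$, SEP and COL have gap exactly $\rho_R$ over full-buffer instances with $R$ rates. Their gap $\kappa_R$ over best-effort instances with $R$ rates satisfies*

$$\rho_R+\frac1{54R^2}\ \le\ \kappa_R\ \le\ \rho_{R+1}.$$

*In particular, $\kappa_R=\rho_R+\Theta(R^{-2})$.*

*Proof.* By (1), it suffices to consider SEP.

For a full-buffer instance and an option set $J$, let $\pi_\ell$ be the largest $u_j$ with $j\in J$ and $\ell\in\mathcal L_j$, or zero if there is none. Then $f(J)=\sum_\ell\pi_\ell$ and $\Delta_j(J)=\sum_{\ell\in\mathcal L_j}(u_j-\pi_\ell)^+$. Every LP solution of SEP satisfies

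$$\sum_ju_jy_{j\ell}\le\pi_\ell+\sum_{j:\,\ell\in\mathcal L_j}(u_j-\pi_\ell)^+x_j.$$

Summing over $\ell$ shows that it satisfies (8). Lemma 8 gives $LP^{SEP}\le(\rho_R+\varepsilon)OPT$ for every $\varepsilon$. The matching lower bound is Lemma 7 with $k_r=R$ and $t_r=1-1/R$, for which $c=q_R$.

For best-effort instances, the upper bound is Lemma 6. For the lower bound, put $a=1-1/R$, $\eta=1/(4R^2)$ and $h=\lfloor R/2\rfloor$. In Lemma 7, let $(k_r,t_r)$ be $(R-1,a(1-\eta))$ for $h$ rates and $(R,a(1+\eta))$ for $h$ other rates. If $R$ is odd, use $(R-1,a)$ for the remaining rate. Since $(R-1)a^{R-1}=Ra^R=Rq_R$,

$$\frac{q_R}c=1+\frac hR(\Psi-2),\qquad\text{where }\Psi=(1-\eta)^{-(R-1)}+(1+\eta)^{-R}.$$

Bernoulli's inequality gives

$$2-\eta\le\Psi\le\frac1{1-(R-1)\eta}+\frac1{1+R\eta}\le2-\eta+2R^2\eta^2=2-\frac\eta2.$$

As $1/3\le h/R\le1/2$, it follows that $q_R(1+\eta/6)\le c\le q_R(1+\eta)$.

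If $k_r=R$, then $t_r^{k_r}=q_R(1+\eta)^R\ge c$. If $k_r=R-1$, then

$$t_r^{k_r}\ge q_R\Big(1+\frac1{R-1}-R\eta\Big)\ge q_R(1+\eta)\ge c.$$

So Lemma 7 applies. Using $q_R\ge1/4$, we obtain

$$\kappa_R-\rho_R\ge\frac{c-q_R}{(1-q_R)^2}\ge\frac49\cdot\frac\eta6=\frac1{54R^2}.$$

Finally, $q_R=e^{-1}\big(1-1/(2R)+O(R^{-2})\big)$, and hence $\rho_{R+1}-\rho_R=O(R^{-2})$. □

**Corollary 10.** *For best-effort instances and $0<\varepsilon<1$, NET+ is a valid model of size $O(Ib(L+R)\log^2(L+R))$, and $LP^{NET+}\le LP^{COL}$. With probability at least $1-\varepsilon$,*

$$LP^{NET+}\le(\rho_R+\varepsilon)\,OPT.$$

*If $\varepsilon<1/(54R^2)$, this factor is smaller than the gap of every model in (1) over best-effort instances with $R$ rates. The constant $\rho_R$ cannot be reduced by adding all inequalities (8).*

*Proof.* All but the last statement follow from (1), Propositions 4 and 9, and Lemma 8. For the last one, take an LP solution of NET on a full-buffer instance. Take an optimal $z$ in (7), and let $y_{ir\ell}=\sum_{S\ni\ell}z_{irS}$. This is an LP solution of SEP with the same $x$ and no smaller value. By the proof of Proposition 9, it satisfies (8). The inequalities are thus redundant on full-buffer instances, where the gap is $\rho_R$. □

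**Remark 3.** With minimum demands, no model in (1) has a finite gap. Take rate values $2$ and $3$, five channels and four users:

- User 1 demands exactly $6$. For this user, channels 1–2 support value $3$ and channels 3–5 only value $2$.
- Users 2 and 3 demand exactly $2$. They can use channels 1–2 and 3–5, respectively, at value $2$.
- User 4 has no demand bounds and can use channels 3–5 at value $2$.

User 4 has weight $w$, and the others have weight one. User 2 forces user 1 to the lower rate, so the first three users occupy all channels and $OPT=10$. In the LP of SEP, user 1 can select each rate with weight one half, taking half of channels 1–2 at value $3$ and half of channels 3–5 at value $2$. Users 2 and 3 take the other halves of channels 1–4, and user 4 takes half of channel 5. Hence $LP^{SEP}\ge10+w$. □

Table 1 collects the results. As an illustration, the nine positive rates in the experiments of Zhao and Yuan (2024) give $v_R/v_1\approx6.08$ and $H\approx2.59$. On best-effort instances with these rates, SEP has gap at most $\rho_{10}<1.536$.

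**Table 1.** Integrality gaps. The first two rows hold for each rate set. The others are worst cases over sets of $R$ rates.

| Model | Full-buffer | Best-effort |
|---|---|---|
| COMB′ | $v_R/v_1$ | $v_R/v_1$ |
| COMB, COMB+, CUT | $H$ | $H$ |
| SEP, COL, NET | $\rho_R$ | in $[\rho_R+1/(54R^2),\ \rho_{R+1}]$ |
| NET+, when the sampling succeeds | $\rho_R$ | in $[\rho_R,\ \rho_R+\varepsilon]$ |

## 6. Conclusions and future work

We have turned the ordering (1) into a quantitative comparison for instances without minimum demands. The weaker models can lose a factor that grows with the spread of the rates, whereas SEP and COL stay within $\rho_{R+1}$. These two models can nevertheless be improved. Their bound is attained by an asymptotically smaller model when there are many rates of moderate bit length, and one further inequality gives a strictly smaller worst-case gap.

Several questions remain. We have not determined $\kappa_R$ exactly, nor the gap of SEP for a prescribed rate set. We do not know whether the factor $b$ can be removed from the size of NET, or whether a compact model with constraints independent of the weights has gap $\rho_R$ on best-effort instances. Finally, the rounding in Lemma 6 needs only one LP solution and one flow computation, and its numerical performance is a natural subject for experiments.
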